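# Stability of Raikov's theorem for the multivariate Poisson distribution, and goodness-of-fit tests based on sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sum of independent count vectors is within $\varepsilon$, in total variation, of a $d$-variate Poisson law with one common shock and bounded total rate. We ask how far the summands can be from Poisson laws. Put $L=\log(1/\varepsilon)$. For fixed $d$ and fixed positive individual rates, the exact order is $\log L/L$ without the shock, and $(\log L/L)^{1-1/d}$ with a shock of fixed positive rate. This holds uniformly in the number of summands. We also prove that each summand is within $CL^{-1/100}$ of a Poisson law, where $C$ depends only on the bound for the total rate. This estimate is free of the dimension and extends to Poisson processes of finite intensity. Its exponent is not claimed to be optimal. In fixed dimension we deduce the minimax separation rates for testing independent summands when only their sum is observed.

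## Introduction

Counts are often recorded as totals, such as the claims from several portfolios or the events from several independent sources. The Poisson distribution is the standard model for one count, and its multivariate version with a common shock is a standard model for positively correlated counts. Gürtler and Henze (2000) [5] review the univariate goodness-of-fit tests. Novoa Muñoz (2018) [11] constructs consistent bivariate tests from the probability generating function (pgf), and extends them to $d$ variables.

In its last chapter, [11] suggests another procedure for independent counts: add them and test only the sum. The justification is the theorem of Raikov (1938) [14], by which independent counts with a Poisson sum are themselves Poisson. For multivariate versions see Teicher (1954) [16], Ostrovskii (1965) [12], and Linnik and Ostrovskii (1977) [7]. A finite sample, however, can only show that the sum is *nearly* Poisson. The power of any such procedure therefore depends on how stable the theorem is.

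Stability has been studied since Shalaevskii (1959) [15]. Let $\varepsilon$ be the error in the law of the sum, and let $L=\log(1/\varepsilon)$. For two univariate summands, Mačys (1971) [9] proved an upper bound of order $(\log L/L)^{1/2}$ in the Lévy and uniform metrics. Mačys (1976) [10] gave a lower bound of order $(\log L/L)^2$. Chistyakov (1979, 1994) [1, 3] obtained exact orders for several laws with a Gaussian component, and surveyed the subject in [2].

The aim of this paper is to establish stability for the whole $d$-variate family of [11]. Assume that the total jump rate is at most $K$, and let $\gamma$ be the rate of the common shock. We prove the following.

1. **Exact order.** Put $\ell=\log(dL)/L$. The distances of the summands from Poisson laws add up to at most
$$C_K\{\ell+(\gamma\ell)^{1-1/d}\},$$
whatever their number. The second term is absent when $d=1$. For fixed $d$ and fixed positive individual rates this order is attained, uniformly down to $\gamma=0$. Thus dependence changes the exponent: it is $1$ for independent coordinates and $1/2$ for a correlated bivariate Poisson law.

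2. **Stability free of the dimension.** Each summand is within $C_KL^{-1/100}$ of a $d$-variate Poisson law, for every $d$. The same holds for a superposition of independent finite point processes that is close to a Poisson process of total intensity at most $K$. By the first result, a power of $L$ is the correct scale. We do not determine the best exponent.

3. **Testing.** For fixed $d$ and $n$ observed sums, the minimax separation rate is $\log\log n/\log n$ in the model without a shock. It is the $(1-1/d)$-th power of this quantity in the model that allows one.

We know of no earlier sharp order for dependent coordinates, and of no earlier total variation bound free of the dimension. We have not been able to consult all the literature surveyed in [2], so we claim no priority for the special case of two univariate summands.

The first upper bound follows the classical strategy of finding a zero-free region and estimating a logarithm there [7, 9]. That bound becomes empty when $\log d$ is comparable with $L$. For the second result we replace complex analysis by identities for Schur functions, applied to a random sample of coordinates.

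Section 1 contains the definitions and three lemmas. Section 2 gives the exact order, and Section 3 the bound free of the dimension. Section 4 treats tests based on the sum. Section 5 covers point processes and real-valued summands.

## 1. Previous results and definitions

### 1.1 Notation

- $\mathbb N_0=\{0,1,2,\dots\}$. For $\alpha\in\mathbb N_0^d$ we use the multi-index symbols $|\alpha|$, $\alpha!$ and $u^\alpha$. Also $\mathbf 1=(1,\dots,1)$ and $U=U(u)=u_1\cdots u_d$.
- For a power series $h=\sum h_\alpha u^\alpha$, we put $|h|=\sum|h_\alpha|u^\alpha$ and $\|h\|=\sum|h_\alpha|$. This norm is submultiplicative. The homogeneous part of degree $k$ is $h_{(k)}$.
- $h\preceq g$ means that $h_\alpha\le g_\alpha$ for all $\alpha$.
- A law on $\mathbb N_0^d$ is identified with its pgf. Thus $\|\mu-\nu\|$ is twice the total variation distance.
- $\|Z\|_q$ is the $L^q$ norm of a random variable $Z$.
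- $L=\log(1/\varepsilon)$ and $\ell=\log(dL)/L$.
- $K\ge1$ is fixed. Unless stated otherwise, the positive constants $c$, $C$ and $\varepsilon_0$ depend only on $K$, and may change from line to line.

For nonzero summable series $h,g$ with nonnegative coefficients,
$$\Big\|\frac h{\|h\|}-\frac g{\|g\|}\Big\|\le\frac{2\|h-g\|}{\|g\|}.\tag{1}$$

### 1.2 Definition of the $d$-variate Poisson distribution

Let $Y_1,\dots,Y_d,Y_0$ be independent Poisson variables with means $\lambda_1,\dots,\lambda_d,\gamma\ge0$. The law $\Pi_\theta$ of $(Y_1+Y_0,\dots,Y_d+Y_0)$ is the **$d$-variate Poisson distribution** with parameter $\theta=(\lambda_1,\dots,\lambda_d,\gamma)$. Zero rates are allowed, and we take $\gamma=0$ when $d=1$. The **total rate** is $|\theta|=\sum\lambda_i+\gamma$.

The pgf of $\Pi_\theta$ is $e^{-|\theta|}E$, where
$$E=e^P,\qquad P(u)=\sum_{i=1}^d\lambda_iu_i+\gamma U.$$
By coupling, $\|\Pi_\theta-\Pi_{\theta'}\|$ is at most twice the sum of the absolute differences of the rates. We write
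$$\rho=\ell+(\gamma\ell)^{1-1/d}\quad(d\ge2),\qquad \rho=\ell\quad(d=1).$$

### 1.3 Preliminary results

**Lemma 1.1.** *Let $M\ge1$ and $\sum q_ny^n=\exp(y+\sum_{i\ge1}b_iy^i)$, where the $b_i$ are real and $\sum_i i|b_i|(2M)^{i-1}\le1/2$. Then $q_n>0$ for $n\le M$.*

**Proof.** Differentiation gives $nq_n=q_{n-1}+\sum_{i=1}^nib_iq_{n-i}$. We show by induction that $nq_n\ge q_{n-1}/2$ for $1\le n\le M$. If this holds at all smaller indices, then $0<q_{n-i}\le(2M)^{i-1}q_{n-1}$, and the recurrence gives it at $n$. $\square$

Let $\mathcal Z_n=\mathbb C[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2)$, normed by the sum of the absolute values of the coefficients. The next lemma will take the place of Hadamard's factorization theorem.

**Lemma 1.2.** *Let $F\in\mathcal Z_n$ have constant term $1$, and put $B=\|F\|\,\|F^{-1}\|$. For all integers $k,J\ge1$,*
$$\big\|\big((\log F)_{(k)}\big)^J\big\|\le4^{kJ}\sqrt{J!}\;B^{\sqrt{kJ}}.$$

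**Proof.** We use standard facts on symmetric functions from Macdonald (1995) [8, Chapter I, §2, §3 Example 9, and §7]. The complete symmetric functions $h_j$ are algebraically independent, so $h_j\mapsto F_{(j)}$ defines a homomorphism into $\mathcal Z_n$. It sends the elementary function $e_j$ to $(-1)^j(F^{-1})_{(j)}$, and the power sum $p_k$ to $k(\log F)_{(k)}$. We denote the images by the same letters.

The Schur function of a hook is
$$s_{(a|b)}=\sum_{i=0}^b(-1)^ih_{a+1+i}\,e_{b-i},$$
so its norm is at most $B$. By Giambelli's formula, the Schur function $s_\pi$ of a partition $\pi$ of $kJ$ is an $r\times r$ determinant of hook functions. Here $r$ is the number of diagonal boxes of $\pi$, so $r^2\le kJ$. Since $B\ge1$,
$$\|s_\pi\|\le r!\,B^r\le2^{kJ}B^{\sqrt{kJ}}.$$

Frobenius's formula and the orthogonality of characters give
$$p_k^J=\sum_\pi\chi_\pi s_\pi,\qquad \sum_\pi\chi_\pi^2=k^JJ!.$$
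There are at most $2^{kJ}$ partitions of $kJ$. The Cauchy–Schwarz inequality and division by $k^J$ finish the proof. $\square$

**Lemma 1.3.** *Let $\zeta_1,\dots,\zeta_n$ be independent, centred complex variables with $|\zeta_l|\le3$. For $p\ge2$ and complex numbers $a_T$ indexed by $T\subseteq\{1,\dots,n\}$,*
$$\Big\|\sum_Ta_T\prod_{l\in T}\zeta_l\Big\|_p^2\le\sum_T(9p)^{|T|}|a_T|^2.$$

**Proof.** If $\mathbb E(Z\mid A)=0$, then
$$\|A+Z\|_p^2\le\|A\|_p^2+(p-1)\|Z\|_p^2.$$
This is the smoothness inequality for $L^p$; see Pinelis (1994) [13]. Indeed, $t\mapsto\|A+tZ\|_p^2$ has derivative zero at $0$, and by Hölder's inequality its second derivative is at most $2(p-1)\|Z\|_p^2$. Write the polynomial as $A+\zeta_nA'$, with $A$ and $A'$ free of $\zeta_n$, and use induction on $n$. $\square$

## 2. The exact order of stability

### 2.1 Upper bound

**Theorem 2.1.** *Let $d,m\ge1$, $|\theta|\le K$ and $0<\varepsilon<\varepsilon_0$. Suppose that laws $\mu_1,\dots,\mu_m$ on $\mathbb N_0^d$ satisfy $\|\mu_1*\dots*\mu_m-\Pi_\theta\|\le\varepsilon$. Then there are $d$-variate Poisson laws $\Pi_1,\dots,\Pi_m$, with convolution $\Pi_\theta$, such that*
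$$\sum_{j=1}^m\|\mu_j-\Pi_j\|\le C\rho.$$

**Proof.** We may assume $d\ge2$, by adding a zero coordinate if necessary. Since $\prod_j\mu_j(0)\ge e^{-K}/2$, we have $\sum_j\|\mu_j-\delta_0\|\le C$. So we may also assume that $\ell$ is smaller than any prescribed constant.

*Step 1: removal of exceptional coefficients.* Let $f_j^0=\mu_j/\mu_j(0)$ and $H^0=\prod_jf_j^0$. Then
$$\|H^0-E\|\le C\varepsilon,\qquad \sum_j(f_j^0-1)\preceq H^0.$$
The set $\mathcal B=\{\alpha:H^0_\alpha>2E_\alpha\}$ does not contain $0$, and $\sum_{\alpha\in\mathcal B}H^0_\alpha\le C\varepsilon$.

Obtain $f_j$ from $f_j^0$ by deleting the monomials indexed by $\mathcal B$, and put $H=\prod_jf_j$. Then
$$\sum_j\|f_j^0-f_j\|\le C\varepsilon,\qquad\|H-E\|\le C\varepsilon,\qquad\sum_j(f_j-1)\preceq2E.\tag{2}$$
In particular, each $f_j$ is entire.

Set $G_0=1$ and write recursively $G_{j-1}f_j=G_j+S_j$, where $S_j$ is the part indexed by $\mathcal B$. Then
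$$H=G_m+\sum_jS_jf_{j+1}\cdots f_m,\qquad G_j\preceq2E,\qquad S_j\preceq G_{j-1}(f_j-1).$$
The series $S=\sum_jS_j$ is supported on $\mathcal B$ and satisfies $S\preceq H^0$. Therefore
$$\|S\|\le C\varepsilon,\qquad S\preceq4E^2,\qquad0\preceq H-G_m\preceq SH.\tag{3}$$
It follows that both $\Delta=S$ and $\Delta=G_m-E$ satisfy $\|\Delta\|\le C\varepsilon$ and $|\Delta|\preceq4E^2$.

*Step 2: a zero-free region.* Let $N=c_0/\ell$, where $c_0=c_0(K)$ is small. We may assume that $N$ is large. Put
$$w_i=\lambda_i+\frac1d,\qquad W=\sum_iw_i,\qquad\gamma_*=\max(\gamma,1/N),\qquad A=3(K+1)^2,$$
so that $1\le W\le K+1$. Define
$$\mathcal R=\Big\{r\in(0,\infty)^d:\ \sum_iw_ir_i\le AN,\ \ U(r)\le N/\gamma_*\Big\}.$$

For $r\in\mathcal R$ we have $P(r)\le(A+1)N$, $r_i\le dL$ and $U(r)\le L^2$. With $\eta=1/\log(dL)$, it follows that $P(r_1^{1+\eta},\dots,r_d^{1+\eta})\le e^2P(r)$. For either choice of $\Delta$, Hölder's inequality gives
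$$|\Delta|(r)\le\|\Delta\|^{\eta/(1+\eta)}\big(4e^{2e^2P(r)}\big)^{1/(1+\eta)}\le C\exp\Big\{-\frac N{2c_0}+2e^2(A+1)N\Big\}.$$
Choose $c_0$ so that the right side is at most $Ce^{-(2A+4)N}$.

By (3), $H(r)\le2E(r)+S(r)H(r)$, and hence $H(r)\le4E(r)$. On the polydisc $|u_i|\le r_i$ we have $|E(u)|\ge e^{-(A+1)N}$. A second use of (3) gives
$$|H(u)/E(u)-1|\le e^{-N}.$$
Thus no $f_j$ vanishes on this closed polydisc. The series $\varphi_j=\log f_j=\sum_{\alpha\ne0}c_{j\alpha}u^\alpha$ converge absolutely there, and
$$\Big|\sum_j\varphi_j(u)-P(u)\Big|\le2e^{-N}.\tag{4}$$

*Step 3: the coefficients.* The function $\vartheta\mapsto\varphi_j(r)-\operatorname{Re}\varphi_j(re^{i\vartheta})$ on the $d$-dimensional torus is nonnegative, because $f_j\succeq0$. Its mean is $\varphi_j(r)$, and its Fourier coefficient at $\alpha\in\mathbb N_0^d\setminus\{0\}$ is $-c_{j\alpha}r^\alpha/2$. Hence $|c_{j\alpha}|r^\alpha\le2\varphi_j(r)$. With $a_\alpha=\sum_j|c_{j\alpha}|$, (4) yields
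$$a_\alpha r^\alpha\le CN\qquad(r\in\mathcal R).\tag{5}$$

Write $\alpha=k\mathbf 1+\beta$ with $k=\min_i\alpha_i$, and let $s=|\beta|$. We call $(k,s)$ the type of $\alpha$. Suppose first that $s\ge1$, and choose $i_0$ with $\beta_{i_0}=0$. Set
$$r_i=1+\frac{N\beta_i}{sw_i}\qquad(i\ne i_0),$$
and determine $r_{i_0}$ by $U(r)=N/\gamma_*$. Since $\prod_{i\ne i_0}r_i\ge N/W$, we have $r_{i_0}\le WN$, so $r\in\mathcal R$.

From (5) and the inequality $s^s/\prod_i\beta_i^{\beta_i}\le e^ss!/\beta!$, we obtain
$$a_\alpha\le CN\Big(\frac{\gamma_*}N\Big)^k\Big(\frac eN\Big)^s\frac{s!}{\beta!}\,w^\beta.$$
For $s=0$ the same bound follows from any one of these choices of $r$. By the multinomial theorem,
$$\sum_{\alpha\text{ of type }(k,s)}a_\alpha\le CN\Big(\frac{\gamma_*}N\Big)^k\Big(\frac{eW}N\Big)^s.\tag{6}$$
The types with $k+s\ge2$ therefore contribute at most $C/N$ in total. The remaining monomials are $u_1,\dots,u_d$ and $U$.

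*Step 4: the sign of the shock coefficient.* The linear coefficients of $\varphi_j$ are nonnegative, but $c_{j\mathbf 1}$ need not be. Let $0<t\le N/(2eW)$. The point $(t,\dots,t,0)$ lies in one of our polydiscs, and
$$0\le\frac{\partial_df_j}{f_j}(t,\dots,t,0)=\sum_{\alpha_d=1}c_{j\alpha}t^{|\alpha|-1}.$$
Only $k=0$ and $k=1$ occur in this sum. By (6), after taking absolute values and summing over $j$, the terms with $k=0$ contribute at most $C$. Those with $k=1$ and $s\ge1$ contribute at most $C\gamma_*t^d/N$. Thus
$$\sum_j(c_{j\mathbf 1})_-\le C\big(t^{1-d}+\gamma_*t/N\big).$$
For $t=\min\{(N/\gamma_*)^{1/d},\,N/(2eW)\}$, the right side is at most
$$C\{N^{-1}+(\gamma_*/N)^{1-1/d}\}\le C\rho.$$

*Step 5: conclusion.* Let $\psi_j=(\varphi_j)_{(1)}+(c_{j\mathbf 1})_+U$, and let $\Pi_j'$ be the Poisson law with pgf $e^{\psi_j-\psi_j(\mathbf 1)}$. We have shown that $\sum_j\|\varphi_j-\psi_j\|\le C\rho$. Moreover,
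$$\big\|f_j/\|f_j\|-\Pi_j'\big\|\le e^{2\|\varphi_j-\psi_j\|}-1.$$
Together with (1) and (2), this gives $\sum_j\|\mu_j-\Pi_j'\|\le C\rho$.

The linear part of $\sum_j\psi_j$ is $H_{(1)}$, which is within $C\varepsilon$ of $P_{(1)}$. By (4) on the unit polydisc and Step 4, its shock coefficient is within $C\rho$ of $\gamma$. We can therefore change the rates by a total of at most $C\rho$, keeping them nonnegative, so that they add up to $\theta$. $\square$

### 2.2 Alternatives that attain the bound

Lévy (1937) [6] observed that the exponential of a polynomial with a negative coefficient can have nonnegative coefficients. The second construction below uses an explicit phenomenon of this kind.

**Theorem 2.2.** *Fix $d$ and $\lambda_1,\dots,\lambda_d>0$. There are $c,\varepsilon_0>0$, depending on these numbers and on $K$, with the following property. For $0\le\gamma\le K$, with $\gamma=0$ if $d=1$, and for $0<\varepsilon<\varepsilon_0$, there are laws $\mu,\nu$ on $\mathbb N_0^d$ such that*
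$$\|\mu*\nu-\Pi_\theta\|\le\varepsilon\qquad\text{and}\qquad\|\mu-\Pi'\|\ge c\rho$$
*for every compound Poisson law $\Pi'$ on $\mathbb N_0^d$. This includes every $d$-variate Poisson law.*

**Proof.** In this proof the constants may depend on $d$ and the $\lambda_i$. Let $M=\lceil2dL/\log L\rceil$, which is of order $1/\ell$.

Suppose that formal series $f,g$ with constant term $1$ satisfy $fg=E$ and have nonnegative coefficients up to total degree $M$. Their truncations at that degree satisfy $0\preceq\bar f,\bar g\preceq E$. The difference $\bar f\bar g-E$ vanishes up to degree $M$, and $|\bar f\bar g-E|\preceq E^2$. Evaluating $E^2$ at $M^{1/d}\mathbf 1$ gives, for small $\varepsilon$,
$$\|\bar f\bar g-E\|\le M^{-M/d}e^{2|\theta|M}\le\varepsilon/2.$$
By (1), the laws $\mu=\bar f/\|\bar f\|$ and $\nu=\bar g/\|\bar g\|$ satisfy the first assertion. Also $\mu(0)\ge e^{-|\theta|}$.

For fixed $\alpha\ne0$, the coefficient $(\log\mu)_\alpha$ is a polynomial in the ratios $\mu(\beta)/\mu(0)$, $\beta\le\alpha$. It is thus a Lipschitz function of $\mu$ where $\mu(0)\ge e^{-|\theta|}/2$. It is nonnegative for compound Poisson laws. So it suffices to make a fixed coefficient of $\log f$ at most $-c\rho$.

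*First construction.* Let $y=\lambda_1u_1$ and
$$f=\exp\{y-y^2/(8M)\}.$$
Lemma 1.1 applies to $f$, and $g=E/f\succeq0$. The coefficient of $u_1^2$ in $\log f$ is at most $-c\ell$. This proves the theorem when $d=1$ or $\gamma<1/M$, since then $\rho\le C\ell$.

*Second construction.* Let $d\ge2$ and $\gamma\ge1/M$. With $V=v_1\cdots v_d$, consider
$$F(v)=(1-V+V^2)\exp\Big\{(1+V)\sum_iv_i\Big\}=\sum_\beta\frac{v^\beta}{\beta!}(1+V)^{|\beta|}(1-V+V^2).$$
Since $(1+V)(1-V+V^2)=1+V^3$, every summand with $\beta\ne0$ has nonnegative coefficients. The only negative term, $-V$, is cancelled by the summand with $\beta=\mathbf 1$. Hence $F\succeq0$.

Let $T=\lceil(AM/\gamma)^{1/d}\rceil$, where $A$ is a large constant. Substitute $v_i=\lambda_iu_i/(2T)$ and take $f=F^T\succeq0$. Put
$$x=\tfrac12\sum_i\lambda_iu_i,\qquad y=\gamma U,\qquad a=\prod_i(\lambda_i/2),\qquad\kappa=aT^{-d}/\gamma.$$
Then $V=\kappa y$, and
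$$g=\frac Ef=\sum_{j\ge0}\frac{x^j}{j!}\;e^y(1-\kappa y)^j(1-\kappa y+\kappa^2y^2)^{-T}.$$

We have $M\kappa\le a/A$. Since $\gamma\ge1/M$ and $d\ge2$, we also have $T\kappa\le aA^{-1/2}$. Choose $A$ so that $(M+2T)\kappa\le1/4$.

The roots of $1-V+V^2$ have modulus one. For $j\le M$, the factor multiplying $x^j/j!$ therefore has the form of Lemma 1.1, with $i|b_i|\le(M+2T)\kappa^i$. The hypothesis of that lemma holds because
$$\frac{(M+2T)\kappa}{1-2M\kappa}\le\frac12.$$
So $g$ has nonnegative coefficients up to degree $M$. The coefficient of $U$ in $\log f$ is
$$-aT^{1-d}\le-c(\gamma\ell)^{1-1/d}.$$
The better of the two constructions proves the result. $\square$

**Remark 2.3.** For the bivariate Poisson distribution the exact order is $\ell+\sqrt{\gamma\ell}$. The transition from the independent regime to the dependent one occurs when $\gamma$ is of order $\ell$.

## 3. Stability free of the dimension

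**Theorem 3.1.** *Let $d\ge1$, $|\theta|\le K$ and $0<\varepsilon<\varepsilon_0$. If laws $\mu,\nu$ on $\mathbb N_0^d$ satisfy $\|\mu*\nu-\Pi_\theta\|\le\varepsilon$, then*
$$\|\mu-\Pi'\|\le CL^{-1/100}$$
*for some $d$-variate Poisson law $\Pi'$. If $\gamma=0$, one may take for $\Pi'$ the law with independent Poisson coordinates whose $i$-th mean is the coefficient of $u_i$ in $\mu/\mu(0)$.*

The proof occupies this section. We bound powers of the homogeneous parts of $\log\mu$ on a random sample of coordinates. We then show that these powers cannot be small through cancellation alone.

### 3.1 Sampling the coordinates

Until Subsection 3.3, we assume that $f$ and $g$ have constant term $1$ and that
$$E=\exp\Big(\sum_i\lambda_iu_i\Big),\quad\lambda_i>0,\quad\sum_i\lambda_i=K,\qquad0\preceq f,g\preceq E,\qquad\|fg-E\|\le C\varepsilon.\tag{7}$$
For a formal series $h$ and $x\in\{1,\dots,d\}^k$, define
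$$h[x]=\frac{\partial_{x_1}\cdots\partial_{x_k}h(0)}{\lambda_{x_1}\cdots\lambda_{x_k}}.$$
Let $X_1,X_2,\dots$ be independent, with $\mathbb P(X_l=i)=\lambda_i/K$. Then
$$\|h_{(k)}\|=\frac{K^k}{k!}\,\mathbb E\big|h[X_1,\dots,X_k]\big|.\tag{8}$$

We have $0\le f[x],g[x]\le E[x]=1$. Let $\varphi=\log f$, as a formal series. In the formula for cumulants in terms of moments, a set partition with $r$ blocks has a coefficient of modulus $(r-1)!$. There are at most $k^k$ ordered partitions of a set of size $k$, so $|\varphi[x]|\le k^k$.

For $t\in\mathbb C^n$ and $T\subseteq\{1,\dots,n\}$, write $t^T=\prod_{l\in T}t_l$ and $X_T=(X_l)_{l\in T}$. Fix integers $k,J\ge2$ and define
$$Y(t)=\sum_{|T|=k}\varphi[X_T]\,t^T,\qquad Q(t)=\sum_{T_1,\dots,T_J}\ \prod_{j=1}^J\varphi[X_{T_j}]\,t^{T_j}.$$
The second sum runs over ordered families of pairwise disjoint sets of size $k$. If $\sum_l|t_l|\le1$, then $\sum_{|T|=j}|t^T|\le1/j!$. In particular $|Y(t)|\le k^k/k!\le e^k$.

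**Lemma 3.2.** *Let $\sum_l|t_l|\le1$, $kJ\le L$ and $\varepsilon<\varepsilon_0$. With probability at least $1-e^{-L/2}$,*
$$|Q(t)|^{1/J}\le(4e^4)^k\,k^{-k/2}J^{-(k-1)/2}.$$

**Proof.** Let $R=\sqrt{kJ}$. The substitution $u_i=R\lambda_i^{-1}\sum_{l:X_l=i}t_lz_l$ defines a homomorphism into $\mathcal Z_n$ that preserves degrees:
$$h\mapsto\sum_Th[X_T]\,R^{|T|}t^Tz^T.$$
Let $F$, $G$ and $\mathsf E$ be the images of $f$, $g$ and $E$. Each of $\|F\|$, $\|G\|$ and $\|\mathsf E^{-1}\|$ is at most $e^R$.

Since $|(fg-E)[X_T]|\le2^{|T|}$, the part of $FG-\mathsf E$ of degree above $10R$ has norm at most
$$\sum_{j>10R}\frac{(2R)^j}{j!}\le2^{-10R}e^{4R}\le\tfrac14e^{-R}.$$
By (7) and (8), the remaining part has expected norm at most $CR^{10R}\varepsilon$. As $R\le\sqrt L$, Markov's inequality shows that this norm exceeds $e^{-R}/4$ with probability at most $e^{-L/2}$.

Outside that event, $\|FG\mathsf E^{-1}-1\|\le1/2$. Hence $\|F^{-1}\|\le2e^{2R}$ and $\|F\|\|F^{-1}\|\le e^{4R}$. The sum of the coefficients of $((\log F)_{(k)})^J$ is $R^{kJ}Q(t)$. Lemma 1.2 gives
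$$R^{kJ}|Q(t)|\le(4e^4)^{kJ}J^{J/2}.\qquad\square$$

### 3.2 Excluding cancellation

Put $D=J^8$. Let $\mathcal T$ be the set of finite complex sequences with $\sum_l|t_l|\le1$ and $\max_l|t_l|\le1/D$. For integers $i\ge0$, define
$$\mathcal N_i=\sup_{t\in\mathcal T}\|Y(t)\|_{D^i}.$$
This sequence is nondecreasing and bounded by $e^k$. We write $\partial_T$ for differentiation in the variables $t_l$, $l\in T$.

**Lemma 3.3.** *If $t\in\mathcal T$ and $1\le|T|=j\le k$, then*
$$\|\partial_TY(t)\|_{D^i}\le4(ek)^j\mathcal N_{i+j}.$$

**Proof.** Let $q=D^i$. Regard $h=\partial_TY(t)$ as a function of $X_T$ and of the other sample variables. Replace each variable of $X_T$ by a block of $D$ independent copies. Let $\bar h$ be the average of $h$ over the $D^j$ transversals, that is, over the choices of one variable from each block.

Let $v$ be any of the four functions $(\operatorname{Re}h)_\pm$ and $(\operatorname{Im}h)_\pm$. Then
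$$\mathbb E|\bar h|^{qD^j}\ge\mathbb E\prod_{\text{transversals}}v^q\ge(\mathbb Ev^q)^{D^j}.$$
The first inequality follows from the inequality of arithmetic and geometric means, on the event that all the factors are positive. The second follows by integrating one block at a time and applying Jensen's inequality. This is the counting argument for complete multipartite hypergraphs of Erdős (1964) [4]. Consequently
$$\|h\|_q\le4\|\bar h\|_{qD^j}.$$

Keep the weights $t_l$ for $l\notin T$. Give every variable in block $a$ the weight $\sigma_a/(kD)$, where $|\sigma_a|=1$, and call the resulting sequence $t^\sigma$. Then $t^\sigma/(1+j/k)\in\mathcal T$. By homogeneity,
$$\|Y(t^\sigma)\|_{qD^j}\le(1+j/k)^k\mathcal N_{i+j}\le e^j\mathcal N_{i+j}.$$
The average of $\overline{\sigma_1\cdots\sigma_j}\,Y(t^\sigma)$ over independent uniform phases is $k^{-j}\bar h$. Minkowski's inequality completes the proof. $\square$

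**Lemma 3.4.** *There is an absolute constant $J_0$ such that, if $J\ge\max(k,J_0)$, $J^{25k}\le L$ and $\varepsilon<\varepsilon_0$, then*
$$\|\varphi_{(k)}\|\le C^kk^{-k/2}J^{-k/4}.$$

**Proof.** By (8), and Lemma 3.3 with $i=0$ and $j=k$,
$$\|\varphi_{(k)}\|\le4(e^2K)^k\mathcal N_k.$$
If $\mathcal N_k<J^{-k}$, the result follows from $J\ge k$. So assume that $\mathcal N_k\ge J^{-k}$.

Choose $i\ge k$ to maximize $\mathcal N_iJ^{-i}$, and put $q=D^i$ and $\mathcal N=\mathcal N_i$. Since $e^kJ^{-i}\ge J^{-2k}$, we have $i\le3k$. Thus
$$\mathcal N\ge\mathcal N_k\ge J^{-k},\qquad q\le J^{24k},\qquad\mathcal N_{i+j}\le J^j\mathcal N\quad(j\ge0).$$

Take $t\in\mathcal T$ with $\|Y(t)\|_q\ge3\mathcal N/4$. Write $Y=Y(t)$, and define $V\ge0$ by
$$V^2=\sum_{T\ne\emptyset}(9J)^{|T|}\,|t^T\partial_TY(t)|^2.$$
We have $\sum_{|T|=j}|t^T|^2\le D^{-j}/j!$. Minkowski's inequality and Lemma 3.3 give
$$\|V\|_q^2\le16\,\mathcal N^2\big\{\exp(9e^2k^2J^3/D)-1\big\}\le\frac{\mathcal N^2}{64J^2},$$
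because $k^2J^3/D\le J^{-3}$ and $J\ge J_0$.

The variable $Z=(|Y|-2JV)_+$ therefore satisfies $\|Z\|_q\ge\mathcal N/2$ and $Z\le e^k$. It follows that
$$\mathbb P(Z>\mathcal N/4)\ge\Big(\frac{\mathcal N}{4e^k}\Big)^q\ge\exp\{-2kJ^{24k}\log J\}>e^{-L/2}.$$
So there is a realization of the sample for which both $Z>\mathcal N/4$ and the bound of Lemma 3.2 hold. Fix it. For this realization, $|Y|>\mathcal N/4$ and $V\le|Y|/(2J)$.

Let $\omega_l=2\exp(\sqrt{-1}\,\vartheta_l)$, where the $\vartheta_l$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega_l=1$, and $\mathbb E\omega_l^a=0$ for every integer $a\ge2$. Hence
$$Q(t)=\mathbb E_\omega\,Y(t_1\omega_1,\dots,t_n\omega_n)^J.$$
Put $\zeta_l=\omega_l-1$. Since $Y$ is affine in each weight,
$$Y(t_1\omega_1,\dots,t_n\omega_n)=Y+\sum_{T\ne\emptyset}t^T\partial_TY(t)\,\zeta^T.$$
By Lemma 1.3, the last sum has $L^J$ norm at most $V$. Therefore
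$$|Q(t)-Y^J|\le(|Y|+V)^J-|Y|^J\le(e^{1/2}-1)|Y|^J,$$
and so $|Q(t)|\ge(\mathcal N/4)^J/3$.

Lemma 3.2 now gives $\mathcal N_k\le\mathcal N\le C^kk^{-k/2}J^{-(k-1)/2}$. Finally, $(k-1)/2\ge k/4$. $\square$

### 3.3 Proof of Theorem 3.1

*Under assumption (7).* Let $k_0$ be the largest integer with $k_0^{25k_0}\le L$. For $2\le k\le k_0$, take $J=\lfloor L^{1/(25k)}\rfloor$. Then $J\ge k_0$, and $k_0\ge J_0$ when $\varepsilon$ is small. Lemma 3.4 gives
$$\sum_{k=2}^{k_0}\|\varphi_{(k)}\|\le L^{-1/100}\sum_{k\ge2}C^kk^{-k/2}\le CL^{-1/100}.$$
Up to degree $k_0$, the series $f$ agrees with $\exp(\sum_{k\le k_0}\varphi_{(k)})$. Also $\varphi_{(1)}=f_{(1)}$ has norm at most $K$. So the part of $f-\exp f_{(1)}$ of degree at most $k_0$ has norm at most $CL^{-1/100}$.

Both $f$ and $\exp f_{(1)}$ lie coefficientwise between $0$ and $E$. The higher degrees therefore contribute at most
$$\sum_{k>k_0}\frac{K^k}{k!}\le C(k_0+1)^{-(k_0+1)/2}\le CL^{-1/50}.$$
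We have proved that
$$\|f-\exp f_{(1)}\|\le CL^{-1/100}.\tag{9}$$

*The case $\gamma=0$.* Let $f,g\succeq0$ have constant term $1$, and suppose that $\|fg-E\|\le C\varepsilon$ with $\sum_i\lambda_i\le K$. We reduce to (7).

First multiply $g$ and $E$ by $\exp\{(K-\sum_i\lambda_i)u_*\}$, where $u_*$ is a new variable. This makes the total rate equal to $K$. Next replace $f$ and $g$ by their coefficientwise minima with $E$. Since $f,g\preceq fg$, this changes them by at most $C\varepsilon$. It also removes all variables of rate zero.

Now (7) holds, so (9) holds for the original $f$ as well. Taking $f=\mu/\mu(0)$ and $g=\nu/\nu(0)$, and using (1), proves the theorem with the stated $\Pi'$.

*The case $\gamma>0$.* If $d\le2L$, Theorem 2.1 gives the stronger bound $C(\log L/L)^{1/2}$. So let $d>2L$, and take $f$ and $g$ as above.

Write each monomial uniquely as $U^ku^\beta$ with $\min_i\beta_i=0$, and delete from $f$ and $g$ those with $|\beta|\ge d/2$. Under $\Pi_\theta$, the number $|\beta|$ is at most $Y_1+\dots+Y_d$, which is Poisson with mean at most $K$. Since $f,g\preceq fg$, the deleted mass is at most $C\varepsilon+Ce^{-d/2}\le C\varepsilon$.

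Replace each remaining monomial $U^ku^\beta$ by $u_0^ku^\beta$, where $u_0$ is a new variable. This gives series $\tilde f$ and $\tilde g$. The substitution $u_0=U$ is injective on the monomials $u_0^ku^\beta$ with $|\beta|<d$. These carry all of $\tilde f\tilde g$, and all but $C\varepsilon$ of the mass of
$$\tilde E=\exp\Big(\gamma u_0+\sum_i\lambda_iu_i\Big).$$
Thus $\|\tilde f\tilde g-\tilde E\|\le C\varepsilon$, and the previous case gives (9) for $\tilde f$. Substituting $u_0=U$ does not increase the norm, and it turns $\exp\tilde f_{(1)}$ into a multiple of a $d$-variate Poisson pgf. An application of (1) finishes the proof. $\square$

**Remark 3.5.** Some bound on the total rate is needed for approximation by independent Poisson coordinates. Take the univariate pair $\mu,\nu$ of Theorem 2.2, with mean $1$ and error $\varepsilon/d$. Then $\mu^{\otimes d}*\nu^{\otimes d}$ is within $\varepsilon$ of a product of Poisson laws. The Hellinger affinity of $\mu$ with every Poisson law is at most $1-c/\log^2(d/\varepsilon)$. Hence the distance from $\mu^{\otimes d}$ to the set of products of Poisson laws tends to $2$ as $d\to\infty$.

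## 4. Goodness-of-fit tests based on the sum

Let $\xi_1,\dots,\xi_m$ be independent vectors in $\mathbb N_0^d$, with joint law $\boldsymbol\mu=\mu_1\otimes\dots\otimes\mu_m$. We observe $n$ independent copies of $\xi_1+\dots+\xi_m$. Consider either of the following models, each with its rate $\rho_n$:

- **(a)** $\Theta=\{\theta:|\theta|\le K,\ \gamma=0\}$ and $\rho_n=\log\log n/\log n$.
- **(b)** $d\ge2$, $\Theta=\{\theta:|\theta|\le K\}$ and $\rho_n=(\log\log n/\log n)^{1-1/d}$.

The null hypothesis $H_0$ states that every $\mu_j$ is $d$-variate Poisson and that their convolution has its parameter in $\Theta$. The alternative $H_1(\delta)$ consists of the product laws at distance at least $\delta$ from $H_0$. The minimax risk is
$$R_{n,m}(\delta)=\inf_\Psi\Big\{\sup_{H_0}\mathbb E\Psi+\sup_{H_1(\delta)}\mathbb E(1-\Psi)\Big\},$$
where $\Psi$ ranges over all tests based on the observed sums.

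**Theorem 4.1.** *In each model there are $c,C>0$, depending only on $d$ and $K$, such that*
$$R_{n,m}(C\rho_n)\to0\qquad\text{and}\qquad R_{n,m}(c\rho_n)\to1$$
*as $n\to\infty$, uniformly in $m\ge2$.*

**Proof.** Let $\sigma$ be the law of the sum and $\hat\sigma_n$ its empirical law. Merge all points with $|\alpha|>\log n$ into one cell, and let $\|\cdot\|'$ be the resulting distance. There are at most $(2+\log n)^d$ cells. Uniformly in $\sigma$,
$$\mathbb E\|\hat\sigma_n-\sigma\|'\le\{(2+\log n)^d/n\}^{1/2}=o(n^{-1/4}).$$
Reject $H_0$ when $\inf_{\theta\in\Theta}\|\hat\sigma_n-\Pi_\theta\|'>n^{-1/4}$. The size of this test tends to zero.

If $\boldsymbol\mu\in H_1(C\rho_n)$ and $C$ is large, Theorem 2.1 shows that $\|\sigma-\Pi_\theta\|>n^{-1/8}$ for every $\theta\in\Theta$. Also
$$\|\sigma-\Pi_\theta\|\le\|\sigma-\Pi_\theta\|'+2\Pi_\theta(|\alpha|>\log n),$$
and the last term is $O(1/n)$, uniformly in $\theta$. So the power tends to one uniformly.

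For the lower bound, fix $\theta\in\Theta$ with all $\lambda_i>0$, and with $\gamma>0$ in model (b). Take $\mu,\nu$ from Theorem 2.2 with $\varepsilon=n^{-2}$. Then
$$\mu\otimes\nu\otimes\delta_0^{\otimes(m-2)}\in H_1(c\rho_n),\qquad\Pi_\theta\otimes\delta_0^{\otimes(m-1)}\in H_0.$$
The two laws of the observed sample differ by at most $n\varepsilon=1/n$. Hence the risk is at least $1-1/n$. $\square$

**Remark 4.2.** The procedure suggested in [11] corresponds to model (a) with $d=1$ and $m=2$. It can be made consistent. However, detecting every departure of size $\delta$ requires $\log n$ of order $\delta^{-1}\log(1/\delta)$, whichever test is applied to the sum. For bivariate summands in model (b), the order is $\delta^{-2}\log(1/\delta)$.

Independence of the summands must be assumed. If a Poisson count is assigned to one of two summands by a coin toss, the sum is exactly Poisson and neither summand is.

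## 5. Extensions

### 5.1 The case of Poisson processes

Let $S$ be a measurable space. We give the finite counting measures on $S$ the $\sigma$-field generated by the counts of measurable sets. The law of the Poisson process with intensity $\Lambda$ is denoted by $\Pi_\Lambda$.

**Theorem 5.1.** *Let $\xi$ and $\xi'$ be independent finite point processes on $S$. Let $\Lambda(S)\le K$ and $0<\varepsilon<\varepsilon_0$. If $\|\mathcal L(\xi+\xi')-\Pi_\Lambda\|\le\varepsilon$, then*
$$\|\mathcal L(\xi)-\Pi_{\Lambda_1}\|\le CL^{-1/100},\qquad\text{where}\quad\Lambda_1(A)=\frac{\mathbb P\{\xi(A)=\xi(S)=1\}}{\mathbb P\{\xi(S)=0\}}.$$

**Proof.** Take a finite measurable partition $A_1,\dots,A_d$ of $S$. The two vectors of counts satisfy the hypothesis of Theorem 3.1 with $\gamma=0$. The approximating law given there has means $\Lambda_1(A_i)$, so it is the law of the counts under $\Pi_{\Lambda_1}$. The bound does not depend on the partition.

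The events determined by the counts on some finite partition form an algebra that generates the $\sigma$-field. Total variation distance can be computed on a generating algebra, which proves the result. $\square$

### 5.2 The case of real-valued summands

The classical problem allows arbitrary laws $\mu,\nu$ on $\mathbb R$ and uses the uniform distance between distribution functions. Its exact order is also $\log L/L$. In this subsection the constants depend on the Poisson mean $\lambda>0$.

Suppose that $\mu*\nu$ is within $\varepsilon$ of the Poisson law in the uniform distance. Comparing the atoms at $0,1,\dots,\lfloor L\rfloor$ shows that the total variation distance is at most $CL\varepsilon$. Since $\sum_a\mu\{a\}\nu\{-a\}\ge e^{-\lambda}/2$, there is an $a$ for which both masses are at least $e^{-\lambda}/4$.

Shift the two laws in opposite directions so that $a=0$. Each then has mass at most $CL\varepsilon$ outside $\mathbb N_0$. Move this mass to $0$ and apply Theorem 2.1. It follows that each of the original laws is within $C\log L/L$ of a shifted Poisson law.

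Conversely, the discrepancy in the first construction of Theorem 2.2 involves only the atoms at $0$, $1$ and $2$, so it is visible in the uniform distance. A shift cannot remove it. Indeed, a shifted Poisson law close to that $\mu$ has an atom at $0$ of mass bounded below, and hence a bounded Poisson parameter. Its leftmost atom then also has mass bounded below, and so must lie at $0$.
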